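# Idempotent Online Platt Scaling

Claude

*Autonomous unpublished manuscript*

## Abstract

Recalibrating a batch of forecasts twice is no better than doing it once. Online recalibration need not have this property: a second pass, fitted in hindsight, can save a constant fraction of the log-loss. We determine how small this saving can be made. Suppose a forecaster may lose at most $R$ more than a given expert, such as Online Platt Scaling, over $T$ rounds. The minimax gain of isotonic regression on its forecasts is

$$\Theta\Big(T^{1/3}\log^{2/3}\big(2+T^{1/3}/R\big)\Big)$$

for every $R$ between $e^{-T}$ and a small constant times $T^{1/3}$. The lower bound allows randomization. The upper bound is attained by a deterministic forecaster, even when outcomes are chosen after seeing its forecasts. With $R=1$, the same forecaster holds a second pass of nondecreasing Platt or beta scaling to the optimal $O(\log T)$, with no bound on the size of the parameters.

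## 1 Introduction

Post-hoc calibration fits a map $g:[0,1]\to[0,1]$ on top of existing forecasts. Three standard families are, in increasing order of size:

- **Platt:** $g(p)=\mathrm{sigmoid}(a\,\mathrm{logit}(p)+b)$ with $a\ge0$.
- **Beta:** $g(p)=\mathrm{sigmoid}(a\log p+b\log(1-p)+c)$ with $a\ge0\ge b$.
- **Iso:** all nondecreasing maps.

Let $l(p,y)=-y\log p-(1-y)\log(1-p)$ and $L(p)=\sum_{t\le T}l(p_t,y_t)$. The *gain* of a second pass over the forecasts $p_{1:T}$ is

$$\mathrm{Gain}_{\mathcal G}=L(p)-\inf_{g\in\mathcal G}L(g(p)).$$

This is a post-processing gap in the sense of Błasiok et al. (2023a). The quantity $\mathrm{Gain}_{\rm Iso}/T$ is the miscalibration term of Dimitriadis et al. (2021). Rossellini et al. (2025) and Gopalan et al. (2025) study monotone post-processing for i.i.d. data.

Platt maps are closed under composition, so batch Platt scaling is idempotent: its output has zero Platt gain on the calibration data. The Online Platt Scaling (OPS) method of Gupta and Ramdas (2023) competes with every bounded Platt map of the *base model's* scores. That guarantee says nothing about maps of *OPS's own* forecasts. We therefore ask:

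> (Q1) How close to idempotent can an online forecaster be while keeping the loss of OPS?

For adversarial calibration, Gupta and Ramdas add randomized hedging to OPS, because no deterministic forecaster is calibrated on all sequences (Oakes, 1985). Deterministic forecasters can pass continuous tests (Kakade and Foster, 2008; Foster and Hart, 2021). However, isotonic regression returns a step function whose jumps are placed in hindsight.

> (Q2) Does protection against isotonic regression require hedging?

### 1.1 Online recalibration that anticipates the second pass

At time $t$ the forecaster sees an expert forecast $q_t\in[0,1]$, announces $p_t\in(0,1)$, and observes $y_t\in\{0,1\}$. Call it *$R$-safe* if $\mathbb E L(p)\le L(q)+R$ on every fixed sequence $(q_t,y_t)_{t\le T}$. The expectation is over the forecaster's randomization, if any. Define

$$V_T(R)=\inf_{R\text{-safe forecasters}}\ \sup_{(q,y)}\ \mathbb E\,\mathrm{Gain}_{\rm Iso},\qquad \Lambda=\log\big(2+T^{1/3}/R\big).$$

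We answer (Q1) by showing that $V_T(R)=\Theta(T^{1/3}\Lambda^{2/3})$ in the range stated in the abstract. The answer to (Q2) is no: in that range, hedging improves the gain by at most a constant factor.

| Method | Hedges | Loss | Maps | Regret to expert | Gain |
|---|---|---|---|---|---|
| Luo et al. (2025) | yes | log | all | no expert | $\widetilde O(T^{1/3})$ |
| Chen et al. (2026) | yes | Brier | all | $O(\log T)$ | $\widetilde O(\sqrt T)$ |
| Hu et al. (2026) | yes | Brier | all | $\widetilde O(T^{1/3})$ | $\widetilde O(T^{1/3})$ |
| This paper | no | log | Iso | $1$ | $\Theta(T^{1/3}\log^{2/3}T)$ |
| This paper | no | log | Iso | $c_0T^{1/3}$ | $\Theta(T^{1/3})$ |

*Table 1. Cumulative guarantees. The earlier methods also cover non-monotone maps, which requires randomization. Our upper bounds on the gain carry over to Brier loss (Corollary 2.3).*

### 1.2 Three illustrative streams

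**Low regret does not give low gain.** Let the base score be constant. The rule $p_t=(1+\sum_{s<t}y_s)/(t+1)$ then has $O(\log T)$ regret to all Platt maps of that score. Let the labels alternate for $T/2$ rounds and equal $1$ afterwards. Then $\sum_t(y_t-p_t)\ge T/8-O(\log T)$. Log-loss is $\frac14$-smooth in the logit, so adding $\frac12$ to every logit gains at least $T/32-O(\log T)$.

**Decreasing maps must be excluded.** Against a deterministic forecaster, take $y_t=\mathbf 1\{p_t\le1/2\}$. Each round costs at least $\log 2$, and a decreasing step function of $p_t$ predicts every label.

**Low-order digits matter.** Let $q_1=1/2$ and $q_{t+1}=q_t-(2y_t-1)4^{-t}$. Whatever the labels are, the threshold $q_{T+1}$ separates them perfectly, so copying this expert gives linear isotonic gain. Rounding to a grid of spacing $\gamma$ hides these digits. But deterministic rounding can cost regret of order $\gamma T$.

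Section 2 presents the forecaster and Section 3 the lower bound. Proofs are in Appendix A. Throughout, $C$ denotes an absolute constant that may change from line to line.

## 2 Idempotent online Platt scaling (IOPS)

### 2.1 Worst-case guarantee

**Theorem 2.1.** *Let $T\ge2$ and $e^{-T}\le R\le T^{1/3}$. On every sequence, the deterministic forecaster IOPS of Section 2.3 satisfies:*

1. $L(p)\le L(q)+R$;
2. $\mathrm{Gain}_{\rm Iso}\le C\,T^{1/3}\Lambda^{2/3}$;
3. $\mathrm{Gain}_{\rm Platt}\le \mathrm{Gain}_{\rm Beta}\le C\,(R+\log(T/R))$.

With OPS as the expert and $R=1$, every log-loss regret bound of OPS increases by at most one.

We start from an idea in defensive forecasting: average the candidate corrections and announce a fixed point of the average. Vovk (2007) and Chernov et al. (2010) do this for corrections that depend continuously on the forecast. Relatedly, gradient descent has $O(\sqrt T)$ regret against regular corrections of gradient form (Cai et al., 2026; Soleymani et al., 2026).

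For monotone corrections, Tarski's theorem supplies a fixed point without continuity. The main difficulty is the number of corrections. A map with $k$ steps on a polynomially fine grid costs $k\log T$ to describe and has approximation error $T/k^2$. This route gives $T^{1/3}\log^{2/3}T$ however large $R$ is. To improve on it, we choose the fixed point so that the fine positions of the jumps become cheap to learn.

### 2.2 Segue: calm fixed points

**Lemma 2.2.** *Every nondecreasing $h:\{0,\dots,N\}\to\{0,\dots,N\}$ has a fixed point $i$ such that $|h(i')-i|\le2|i'-i|$ for all $i'$.*

We call such a fixed point *calm*. If $h$ is an average of step maps, calmness says that the average puts little weight on jumps near $i$, at every scale. A forecast distinguishes two possible positions of a jump only when it falls between them. A calm forecast therefore rarely distinguishes nearby positions, and we can learn those positions with a large learning rate.

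### 2.3 The forecaster

**Parameters.** Set

$$\rho=\min(R,1)/20,\qquad \delta=\rho/T,\qquad k=\lceil(T/\Lambda)^{1/3}\rceil.$$

Let $M$ be the least power of two that is at least $2C_1T/(kR)$, where $C_1\ge1$ is the absolute constant of Lemma A.3. Let $N$ be the least power of two that is at least $\max(\delta^{-2},2M)$. Forecasts have the form $p_t=i_t/N$. We smooth the expert to $\tilde q_t=(1-2\delta)q_t+\delta$.

**Beta maps.** Call two maps in Beta equivalent if they satisfy the same inequalities $g(i/N)>i'/N$ for $0<i,i'<N$. These inequalities are linear in $(a,b,c)$, so there are $O(N^6)$ classes. Choose one $g$ from each class and replace it by $(1-2\delta)g+\delta$. Extend it to $i=0,N$ by copying the neighbouring value. Call the resulting family $\mathcal N$.

**Step maps.** Put $\eta=\pi/(2k+4)$ and $v_j=\sin^2((j+1)\eta)$ for $0\le j\le k$. For $1\le j\le k$, define

$$x_j(y)=l(v_{j-1},y)-l(v_j,y),\qquad w_j=x_j(1)-x_j(0)=\mathrm{logit}(v_j)-\mathrm{logit}(v_{j-1}).$$

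The score of placing the $j$th jump at $u\in\{1,\dots,N\}$ is

$$S_j(u)=\sum_{s}\mathbf 1\{u\le i_s\}\,x_j(y_s).$$

In this subsection, all sums over time, including $L$, run over the rounds played so far. For $u_1\le\dots\le u_k$, the map $g(i/N)=v_{\#\{j:\,u_j\le i\}}$ satisfies

$$-L(g(p))=-L(v_0)+\sum_jS_j(u_j).\tag{1}$$

**Nested soft maxima.** Divide $\{1,\dots,N\}$ into $M$ equal intervals, called cells. Repeated halving makes each cell the root of a binary tree of height $H=\log_2(N/M)$. For depths $0\le r<H$, set

$$\kappa_r=\min(1,2^{r/2}/k),\qquad \lambda_{j,r}=1+\kappa_r/w_j.$$

At a leaf, let $F_{j,\{u\}}=S_j(u)$. At a depth-$r$ node $I$ with children $I',I''$, let

$$F_{j,I}=\frac1{\lambda_{j,r}}\log\frac{e^{\lambda_{j,r}F_{j,I'}}+e^{\lambda_{j,r}F_{j,I''}}}2.\tag{2}$$

Let $\mathcal C$ be the set of nondecreasing sequences $c=(c_1,\dots,c_k)$ of cells. Put $Z_c=\exp\big(-L(v_0)+\sum_jF_{j,c_j}\big)$. The potential is

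$$W=(1-2\rho)\,e^{-L(\tilde q)}+\frac{\rho}{|\mathcal N|}\sum_{g\in\mathcal N}e^{-L(g(p))}+\frac{\rho}{|\mathcal C|}\sum_{c\in\mathcal C}Z_c.\tag{3}$$

Initially $W=1$.

> **IOPS, round $t$.**
> 1. Observe $q_t$. For $0\le i\le N$, compute the factors $A(i)$ and $B(i)$ by which $W$ would be multiplied if the forecast were $i/N$ and the outcome were $1$ and $0$, respectively.
> 2. Put $\bar g(i)=A(i)/(A(i)+B(i))$ and $h(i)=\lfloor N\bar g(i)+1/2\rfloor$.
> 3. Announce $p_t=i_t/N$, where $i_t$ is the smallest calm fixed point of $h$.

The recursion (2) is nondecreasing in every score, and $x_j(1)>0>x_j(0)$. Hence $A$ is nondecreasing and $B$ is nonincreasing, so Lemma 2.2 applies to $h$.

The sum over $\mathcal C$ is a dynamic program in $(j,c_j)$. A round thus takes a number of arithmetic operations polynomial in $T/\rho$.

Several ingredients are borrowed. Counting monotone sequences and using a sine-squared grid come from online isotonic regression (Kotłowski et al., 2016), where the inputs are known in advance. Learning rates that depend on scale are standard in chaining (Gaillard and Gerchinovitz, 2015). Step 2 uses the normalization of sequential normalized maximum likelihood (Roos and Rissanen, 2008).

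### 2.4 Brier score and calibration error

The calibration error of Gupta and Ramdas uses bins of width $\epsilon$. If their edges are shifted by $s$, it becomes

$$\mathrm{CE}_{\epsilon,s}=\frac1T\sum_{b\in\mathbb Z}\Big|\sum_{t:\ p_t\in[s+b\epsilon,\ s+(b+1)\epsilon)}(p_t-y_t)\Big|.$$

An adversary can make this large for a deterministic forecaster by targeting one bin edge. Against IOPS it can do so for only a small fraction of the offsets.

**Corollary 2.3.** *Let $G=\mathrm{Gain}_{\rm Iso}$. No nondecreasing map lowers the cumulative Brier loss by more than $G/2$, and for every $\epsilon>0$,*

$$\frac1\epsilon\int_0^\epsilon \mathrm{CE}_{\epsilon,s}\,ds\le\sqrt{\frac G{2T}}+\frac G{2\epsilon T}.$$

*For IOPS with $R=T^{1/3}$, the right side is $O(T^{-1/3})$ simultaneously for all $\epsilon\ge T^{-1/3}$.*

## 3 Hedging does not improve the rate

**Theorem 3.1.** *There are absolute constants $c_0,c_1>0$ such that $V_T(R)\ge c_1T^{1/3}\Lambda^{2/3}$ whenever $e^{-T}\le R\le c_0T^{1/3}$.*

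The hard stream uses an expert who reports the true probabilities, so a safe forecaster must stay close to it. Collina et al. (2026) and Hu et al. (2026) also use this device.

To obtain the factor $\Lambda^{2/3}$, we run the third stream of Section 1.2 in many small intervals, with blocks of outcomes in place of single labels. Every level of bisection adds a constant to the gain. The bisection continues until its spacing is so fine that the forecaster can afford to blur it, which takes order $\Lambda$ levels.

Part 3 of Theorem 2.1 is also optimal when $1/T\le R\le\log T$. Platt maps with $a=0$ are the constant forecasts, against which the minimax log-loss regret is $\frac12\log T+O(1)$ (Cesa-Bianchi and Lugosi, 2006, Chapter 9). By convexity of the loss, randomization does not reduce this.

## 4 Summary

Any online expert can be modified deterministically so that it keeps its log-loss and leaves little for monotone recalibration to gain. For regret budgets from $e^{-T}$ to $c_0T^{1/3}$, we found the smallest achievable isotonic gain up to constants.

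Three questions remain open. Our lower bound does not cover larger budgets. IOPS needs the horizon and is much slower than OPS; we have not tested it empirically, and a lighter version would be useful. Finally, our argument uses the order on $[0,1]$ and does not address multiclass vector scaling.

## A Proofs

We use three standard facts about the isotonic regression $\hat p_{1:T}$ of the outcomes on the forecasts (Barlow et al., 1972; Dimitriadis et al., 2021):

- On each of its level sets it equals the mean outcome.
- It minimizes every proper loss among nondecreasing functions of $p_t$.
- It satisfies $\sum_{t:p_t\ge u}(\hat p_t-y_t)\ge0$ for all $u$.

**Proof of Lemma 2.2.** Extend $h$ to $\mathbb R$, linearly between integers and by constants outside $[0,N]$. Let $i$ maximize $P(x)=\int_0^x(h(s)-s)\,ds$ over the integers.

The inequalities $P(i\pm1)\le P(i)$ give $h(i)+h(i+1)\le2i+1$ and $h(i-1)+h(i)\ge2i-1$. Monotonicity and integrality then force $h(i)=i$. In particular, $0\le i\le N$.

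For an integer $n\ge1$, the inequality $P(i+2n)\le P(i)$ gives

$$n\,(h(i+n)-i)\le\int_i^{i+2n}(h(s)-i)\,ds\le2n^2.$$

The left side of $i$ is treated in the same way. ∎

The proof of Theorem 2.1 needs three lemmas. Together they show that $A+B$ is barely larger than one at the announced forecast.

Since $\sin2\theta\ge\frac4\pi\min(\theta,\frac\pi2-\theta)$ on $[0,\frac\pi2]$,

$$w_j=\int_{j\eta}^{(j+1)\eta}\frac{4\,d\theta}{\sin2\theta}\le\frac{\pi}{\min(j,k+1-j)}.\tag{4}$$

In particular, $\lambda_{j,r}w_j\le\pi+1<5$.

Say that $i$ *splits* the node $(i^-,i^+]$ if $i^-<i<i^+$. At each depth $r$, the index $i$ splits at most one node, which we denote $I_r=(i_r^-,i_r^+]$. Sums involving $I_r$ or $i_r^\pm$ run over the depths at which this node exists.

**Lemma A.1 (One jump).** *Fix $j$ and a cell. Write $F(S)$ for the value of (2) at that cell as a function of the score vector $S$. Put $v=v_{j-1}$, $\alpha=x_j(1)$, $\beta=-x_j(0)$, and $f_i(x)=F(S+x\mathbf 1_{\{u\le i\}})-F(S)$. Then*

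$$ve^{f_i(\alpha)}+(1-v)e^{f_i(-\beta)}-1\le Cv\sum_r\kappa_r\big(f_{i_r^+}(\alpha)-f_{i_r^-}(\alpha)\big).$$

*Proof.* Drop the subscript $j$. The gradient $\mu_S=\nabla F(S)$ is a probability distribution on the cell. It is sampled by descending the tree, choosing a child of a depth-$r$ node with probability proportional to $e^{\lambda_rF_{\rm child}}$.

*Stability of $\mu_S$.* Let $F_0,\dots,F_H=S(u)$ be the values on the path to a leaf $u$, and set $\lambda_{-1}=0$. Then

$$\log\mu_S(u)+H\log2=\sum_{r<H}\lambda_r(F_{r+1}-F_r)=\sum_{r<H}(\lambda_r-\lambda_{r-1})(S(u)-F_r).$$

Suppose all entries of $S'-S$ lie in an interval of length $w$. Each $F_r$ is monotone and commutes with adding a constant, so its change lies in the same interval. Hence each $S(u)-F_r$ changes by at most $w$. The $\lambda_r$ are nondecreasing and $\lambda_{H-1}w<5$, so

$$e^{-5}\mu_S\le\mu_{S'}\le e^5\mu_S.\tag{5}$$

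*Curvature of $f=f_i$.* Let $U\sim\mu_{S+x\mathbf 1_{\{u\le i\}}}$. Let $X_r$ be the conditional probability of $\{U\le i\}$ given the depth-$r$ node containing $U$. Differentiating (2) in $x$ gives

$$F_I'=\mathbb E F'_{\rm child},\qquad F_I''=\mathbb EF''_{\rm child}+\lambda_r\mathrm{Var}(F'_{\rm child}).$$

It follows that $f'=X_0$ and $f''=\sum_{r<H}\lambda_r\mathbb E(X_{r+1}-X_r)^2$. Since $(X_r)$ is a martingale ending in an indicator, $\sum_{r<H}\mathbb E(X_{r+1}-X_r)^2=f'(1-f')$. Also, $X_{r+1}=X_r$ unless $U\in I_r$. By (5), for $x\in[-\beta,\alpha]$,

$$f''-f'(1-f')\le e^5\chi/w,\qquad\text{where }\chi=\sum_r\kappa_r\,\mu_S(I_r).$$

Put $\psi(s)=e^{f(\log s)}$, so that $\psi(1)=1$. On $[e^{-\beta},e^\alpha]$ we have $|\log s|\le\pi$ and $|f|\le\pi$. Therefore

$$\psi''(s)=s^{-2}e^f\big(f''-f'(1-f')\big)\le C\chi/w.$$

Expand $\psi$ about $1$. The linear terms cancel because $v(e^\alpha-1)=(1-v)(1-e^{-\beta})=v_j-v_{j-1}$. This leaves

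$$v\psi(e^\alpha)+(1-v)\psi(e^{-\beta})-1\le \frac{C\chi}{w}\,v(e^\alpha-1)(e^\alpha-e^{-\beta})\le Cv\alpha\chi.$$

Finally, (5) gives

$$f_{i_r^+}(\alpha)-f_{i_r^-}(\alpha)=\int_0^\alpha\mu_{S+\alpha\mathbf 1_{\{u\le i_r^-\}}+x\mathbf 1_{I_r}}(I_r)\,dx\ge e^{-5}\alpha\,\mu_S(I_r).$$

Multiplying by $\kappa_r$ and summing bounds $\alpha\chi$ as required. ∎

**Lemma A.2 (All jumps).** *In every round and for every $i$,*

$$A(i)+B(i)-1\le C\min\Big\{\sum_r\kappa_r\big(A(i_r^+)-A(i_r^-)\big),\ \sum_r\kappa_r\big(B(i_r^-)-B(i_r^+)\big)\Big\}.$$

*Proof.* The pair $(A,B)$ is a convex combination of the corresponding pairs for the individual terms of (3), with weights that do not depend on $i$. The expert and the maps in $\mathcal N$ satisfy both bounds, since their pairs are monotone and sum to one. It remains to prove both bounds for the pair $(A_c,B_c)$ of a term $Z_c$.

Let $\alpha_j(i)$ and $-\beta_j(i)$ be the changes in $F_{j,c_j}$ under outcomes $1$ and $0$. Then $0\le\alpha_j(i)\le x_j(1)$ and $0\le\beta_j(i)\le-x_j(0)$, and both are nondecreasing in $i$. Define

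$$A^{(j)}=v_0\,e^{\sum_{n\le j}\alpha_n(i)}\le v_j,\qquad B^{(j)}=(1-v_0)\,e^{-\sum_{n\le j}\beta_n(i)}\ge1-v_j.$$

These sum to one at $j=0$ and equal $A_c(i),B_c(i)$ at $j=k$. With $v=v_{j-1}$, we have $B^{(j-1)}\ge(1-v)A^{(j-1)}/v$. So step $j$ increases their sum by

$$\begin{aligned}
A^{(j-1)}(e^{\alpha_j(i)}-1)-B^{(j-1)}(1-e^{-\beta_j(i)})
&\le\frac{A^{(j-1)}}v\Big(ve^{\alpha_j(i)}+(1-v)e^{-\beta_j(i)}-1\Big)\\
&\le CA^{(j-1)}\sum_r\kappa_r\big(\alpha_j(i_r^+)-\alpha_j(i_r^-)\big),
\end{aligned}$$

where the last step is Lemma A.1. For fixed $r$, let

$$E_j=v_0\exp\Big(\sum_{n\le j}\alpha_n(i_r^+)+\sum_{n>j}\alpha_n(i_r^-)\Big).$$

Then $A^{(j-1)}\le E_{j-1}$. Using $x\le e^x-1$,

$$A^{(j-1)}\big(\alpha_j(i_r^+)-\alpha_j(i_r^-)\big)\le E_j-E_{j-1}.$$

The right side sums over $j$ to $A_c(i_r^+)-A_c(i_r^-)$. This proves the first bound.

For the second, apply the reflection

$$y\mapsto1-y,\qquad i\mapsto N-i,\qquad u\mapsto N+1-u,\qquad j\mapsto k+1-j.$$

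Because $v_{k-j}=1-v_j$, it replaces $S_j$ by $S_j-\sum_sx_j(y_s)$ and $L(v_0)$ by $L(v_0)-\sum_{j,s}x_j(y_s)$. These shifts cancel in $Z_c$. The reflection preserves the trees and the notion of splitting, and it exchanges $A_c$ with $B_c$. The second bound therefore follows from the first. ∎

**Lemma A.3 (One round).** *There is an absolute constant $C_1\ge1$, independent of $k,M,N$, such that $A(i_t)+B(i_t)\le1+C_1/(kM)$.*

*Proof.* Write $i=i_t$. Calmness and rounding give $|\bar g(i')-\bar g(i)|\le3|i'-i|/N$ for all $i'$.

Suppose $\bar g(i)\le1/2$. By monotonicity, $A(i')/(A(i')+B(i))$ lies between $\bar g(i)$ and $\bar g(i')$. Since $A,B\le1$, its distance from $\bar g(i)$ is

$$(1-\bar g(i))\frac{|A(i')-A(i)|}{A(i')+B(i)}\ge\frac14|A(i')-A(i)|.$$

Thus $A(i_r^+)-A(i_r^-)\le12(i_r^+-i_r^-)/N=12\cdot2^{-r}/M$. Lemma A.2 now gives

$$A(i)+B(i)-1\le C\sum_{r\ge0}\frac{2^{r/2}}k\cdot\frac{2^{-r}}M\le\frac{C_1}{kM}.$$

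If $\bar g(i)>1/2$, exchange the roles of $A$ and $B$. ∎

**Proof of Theorem 2.1.** Since $\Lambda>1$, we have $k\le T^{1/3}+1$ and $v_0\ge(k+2)^{-2}\ge\delta$. Hence $A,B\in[\delta,1]$ and $\bar g\in[\delta/2,1-\delta/2]$.

Because $|p_t-\bar g(i_t)|\le\delta^2/2$, we get $p_t\ge(1-\delta)\bar g(i_t)$ and $1-p_t\ge(1-\delta)(1-\bar g(i_t))$. In particular, $0<i_t<N$. By Lemma A.3,

$$\frac{W_t}{W_{t-1}}=\big(A(i_t)+B(i_t)\big)\,e^{-l(\bar g(i_t),y_t)}\le\exp\Big(\frac{C_1}{kM}+2\delta-l(p_t,y_t)\Big).$$

Multiplying over $t$ and using the choice of $M$,

$$L(p)\le-\log W_T+R/2+2\rho.\tag{6}$$

Each part of the theorem follows by keeping one term of $W_T$.

*Part 1.* We have $L(\tilde q)\le L(q)+2\delta T$ and $-\log(1-2\rho)\le4\rho$. So $L(p)\le L(q)+R/2+8\rho\le L(q)+R$.

*Part 3.* Equivalent beta maps differ by at most $1/N\le\delta$ at every forecast. Thus each $g\in\mathrm{Beta}$ has a counterpart in $\mathcal N$ that gives either outcome at least $1-2\delta$ times the probability given by $g$. Its total loss is larger by at most $4\rho$. By (6),

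$$\mathrm{Gain}_{\rm Beta}\le\log(|\mathcal N|/\rho)+R/2+6\rho\le C(R+\log(T/R)).$$

*Part 2.* Round each value $\hat p=\sin^2\theta$ of the isotonic fit to the $v=\sin^2\theta'\in\{v_0,\dots,v_k\}$ that is nearest in angle. This rounding is monotone, with $|\theta-\theta'|\le\eta\le\sin2\theta'$. Therefore

$$|\hat p-v|=|\sin(\theta-\theta')\sin(\theta+\theta')|\le2\eta\sin2\theta',\qquad \mathrm{KL}(\hat p\,\|\,v)\le\frac{(\hat p-v)^2}{v(1-v)}\le16\eta^2.$$

Since $\hat p$ is the mean outcome on its level set, rounding increases the total loss by at most $40T/k^2$.

The rounded fit has the form (1). Take $u_j$ to be the smallest $i_t$ at which it is at least $v_j$, or $u_j=N$ if there is none. Let $c_j$ be the cell containing $u_j$. From (2),

$$F_{j,c_j}\ge S_j(u_j)-(\log2)\sum_{r<H}\lambda_{j,r}^{-1}.$$

Keeping this $Z_c$ in (6) gives

$$\mathrm{Gain}_{\rm Iso}\le\frac{40T}{k^2}+\log|\mathcal C|+\sum_{j,r}\lambda_{j,r}^{-1}+\log\frac1\rho+R.\tag{7}$$

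We have $M/k\le4C_1T/(k^2R)\le4C_1\Lambda^{2/3}T^{1/3}/R$, so

$$\log|\mathcal C|\le\log\binom{M+k}k\le k\log\big(e(1+M/k)\big)\le Ck\Lambda.$$

Next, $\lambda_{j,r}^{-1}\le w_j+\min(1,kw_j2^{-r/2})$. Using (4) and $\sum_{j\le k}\log(k/j)\le k$,

$$\sum_{j,r}\lambda_{j,r}^{-1}\le H\sum_jw_j+C\sum_j\big(1+\log(1+kw_j)\big)\le CH\log(k+1)+Ck.$$

Both $H$ and $\log(1/\rho)$ are $O(\log T+\Lambda)$. The right side of (7) is therefore at most

$$C\big(T/k^2+k\Lambda+\log^2T+R\big).$$

Since $R\ge e^{-T}$, we have $\Lambda=O(T)$ and $k=\Theta((T/\Lambda)^{1/3})$. Every term is then $O(T^{1/3}\Lambda^{2/3})$. ∎

**Proof of Corollary 2.3.** For $v\in(0,1)$, consider the proper loss

$$l_v(p,y)=v(1-y)\mathbf 1\{p>v\}+(1-v)y\mathbf 1\{p\le v\}.$$

Log-loss is its integral over $v$ with weight $1/(v(1-v))\ge4$. Brier loss is its integral with weight $2$. For each $v$, replacing $p$ by $\hat p$ does not increase the total $l_v$-loss. So the Brier gain is at most $G/2$.

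Put $\Delta(u)=\sum_{t:p_t\ge u}(\hat p_t-y_t)$, which is nonnegative and vanishes outside $(0,1)$. Since $\sum_t\hat p_t(\hat p_t-y_t)=0$, the Brier gain equals

$$\sum_t(p_t-\hat p_t)^2+2\int_0^1\Delta(u)\,du.$$

Each of these two terms is thus at most $G/2$. By the triangle inequality,

$$T\cdot\mathrm{CE}_{\epsilon,s}\le\sum_t|p_t-\hat p_t|+2\sum_b\Delta(s+b\epsilon).$$

Apply Cauchy–Schwarz to the first sum and average over $s$. (Shifted bins also appear in Błasiok et al., 2023b.) ∎

**Proof of Theorem 3.1.** Fix an $R$-safe forecaster and an integer $1\le D\le T$. Set

$$K=\lfloor(T/D)^{1/3}\rfloor,\qquad w=\frac1{16K},\qquad m_j=2wj\quad(1\le j\le K).$$

*The stream.* Draw $y_t\sim\mathrm{Bernoulli}(q_t)$, and write $\xi_t=y_t-q_t$ and $r_t=\mathrm{logit}(q_t)$. For each $j$, play $D$ successive blocks of $K^2$ rounds.

In block $(j,i)$ the logit is a constant $r_{j,i}$. Let $Y_{j,i}$ be the sum of $\xi_t$ over the block, and let $s_{j,i}\in\{\pm1\}$ be its sign, with ties set to $+1$. The logits are defined by

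$$r_{j,1}=m_j,\qquad r_{j,i+1}=r_{j,i}-s_{j,i}\,w\,4^{-i},\qquad \theta_j=r_{j,D+1}.$$

Any remaining rounds use $r_t=0$. The stream does not depend on the forecaster. Summing geometric series gives

$$|r_{j,i}-m_j|\le w/3\quad(i\le D+1),\qquad s_{j,i}(r_{j,i}-\theta_j)\ge\tfrac23w4^{-D}\quad(i\le D).$$

*The second pass.* Let $Q=2\cdot4^D$. On $[m_j-w,m_j+w]$, define

$$\phi(z)=m_j+\mathrm{clip}_{[-w,w]}\big(Q(z-\theta_j)\big),$$

and let $\phi(z)=z$ elsewhere. The pieces agree at the endpoints, so $\phi$ is nondecreasing and $Q$-Lipschitz. It is determined by the signs, so it belongs to a fixed family $\Phi$ of at most $2^{KD}$ maps. Let $g=\mathrm{sigmoid}\circ\phi\circ\mathrm{logit}$.

Put $d_t=\phi(r_t)-r_t$. In block $(j,i)$, this is a constant with $s_{j,i}d_t\in[2w/3,4w/3]$. It is zero in the remaining rounds.

Given the history before the block, $Y=Y_{j,i}$ is a centred binomial with per-round variance $\nu\ge1/5$. Hence $\mathbb EY^2=K^2\nu$ and $\mathbb EY^4\le3K^4\nu^2$. Hölder's inequality gives $\mathbb E|Y|\ge(\mathbb EY^2)^{3/2}(\mathbb EY^4)^{-1/2}\ge K/4$. Therefore

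$$\mathbb E\sum_t\Big(\xi_td_t-\frac{d_t^2}4\Big)\ge KD\Big(\frac1{96}-\frac1{576}\Big)\ge\frac{KD}{128}.\tag{8}$$

*The forecaster stays near the expert.* Let $z_t=\mathrm{logit}(p_t)$ and $e_t=z_t-r_t$. Averaging the safety guarantee over the stream gives

$$0\le\mathbb E[L(p)-L(q)]=\mathbb E\sum_t\mathrm{KL}(q_t\|p_t)\le R.$$

As a function of $z_t$, this divergence is convex and minimized at $r_t\in[0,1]$. Its second derivative is at least $1/10$ on $[-2,2]$. It is therefore at least $\min(e_t^2,|e_t|)/20$, and

$$\mathbb E\sum_t\min(e_t^2,|e_t|)\le20R.\tag{9}$$

*The second pass also improves the forecaster.* Let $\Delta_t=\phi(z_t)-\phi(r_t)$, so that $|\Delta_t|\le Q|e_t|$. Log-loss is $1$-Lipschitz and $\frac14$-smooth in the logit, which gives

$$l(g(p_t),y_t)-l(q_t,y_t)\le-\xi_td_t+\frac{d_t^2}4+
\begin{cases}-\xi_t\Delta_t+\Delta_t^2/4,&|e_t|\le1,\\ |\Delta_t|,&|e_t|>1.\end{cases}\tag{10}$$

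The map $\phi$ depends on future outcomes, so we control the term $-\xi_t\Delta_t$ uniformly over $\Phi$. For a fixed $\phi'\in\Phi$, both $e_t$ and $\Delta_t'=\phi'(z_t)-\phi'(r_t)$ are determined before $y_t$ is drawn. Define

$$X_{\phi'}=\sum_{t:|e_t|\le1}\big(-\xi_t\Delta_t'-32(\Delta_t')^2\big).$$

Hoeffding's lemma gives $\mathbb Ee^{256X_{\phi'}}\le1$. By Jensen's inequality, $\mathbb E\max_{\phi'}X_{\phi'}\le KD/256$. Combining this with (8), (9) and (10),

$$\mathbb E[L(g(p))-L(q)]\le-\frac{KD}{128}+\frac{KD}{256}+33Q^2\cdot20R.$$

Since $\mathbb EL(p)\ge\mathbb EL(q)$ and $K\ge\frac12(T/D)^{1/3}$,

$$\mathbb E\,\mathrm{Gain}_{\rm Iso}\ge\frac{T^{1/3}D^{2/3}}{512}-2640\cdot16^DR.$$

Choose $D$ to be the largest integer at most $T$ for which $2640\cdot16^DR\le T^{1/3}/1024$. If $c_0$ is small enough, then $D\ge1$. Moreover $D=\Omega(\Lambda)$, using $\Lambda=O(T)$ in the case $D=T$.

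The expected gain is thus at least $T^{1/3}D^{2/3}/1024\ge c_1T^{1/3}\Lambda^{2/3}$. The stream is independent of the forecaster's randomization, so some fixed sequence attains this bound. ∎
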